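# Validity of the Partially Studentized Scan Test: A Short Lindeberg Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much theory does a bootstrap scan test for forecast comparison need? Chen, Gao, Hazell, Lei and Lian (2026) prove that their partially studentized test controls size under a composite one-sided null, for both independent and strongly mixing data. They treat the two cases separately and import several high-dimensional limit theorems. I give one short proof for both cases that imports no limit theorem. It combines Lindeberg's replacement argument, applied to suitable groups of dates, with a single martingale moment bound. The proof covers the original theorem in full. It also removes the restriction on the ratio of interval lengths, admits shorter intervals under dependence, and allows any data-dependent bandwidth of the right order.

## 1 Introduction

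Why does the multiplier bootstrap calibrate a scan over many intervals and forecast horizons? Chen, Gao, Hazell, Lei and Lian (2026), henceforth CGHLL, use such a scan to detect episodes in which microdata improve inflation forecasts. Their main theorem states that the test is asymptotically valid when loss differentials are independent over time (Regime I) or geometrically strongly mixing (Regime D). This paper gives a simpler proof, in three steps.

The first step is a Gaussian approximation. Replacing observations by Gaussians one at a time accumulates $n$ errors. The usual bound on their sum is useless when the shortest interval has polylogarithmic length $L$. For independent data, I instead group dates by their residue modulo $L$. Every interval is spread almost evenly over these $L$ groups, so $L$ replacements suffice. This gives exactly the original condition $L\gg(\log n)^7$. For mixing data, the same replacement argument applies to blocks of consecutive dates.

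The second step controls the bootstrap covariance. A martingale decomposition bounds every sample autocovariance at a rate that does not depend on the lag. Consistency of the kernel estimator then follows from the triangle inequality.

The third step handles centering and studentization. The unknown means and the sample means are collected in one offset vector, which is small in Euclidean norm. It is removed from the bootstrap sums before any covariance is computed, so there are no cross terms to estimate.

**Related literature.** The closest work is CGHLL, whose Appendix B is the only earlier proof known to me. I keep their overall plan: discard the nonpositive means, freeze the denominators, and compare both statistics with one Gaussian vector. I also follow them in treating the bootstrap denominator as a Gaussian quadratic form. Their main inputs are Chernozhukov, Chetverikov and Kato (2015, 2017), Chang, Chen and Wu (2024), and Merlevède, Peligrad and Rio (2011).

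The individual tools used here are known. Chatterjee (2005) combines the method of Lindeberg (1922) with a smooth maximum. The test function and the stability of its derivatives come from Chernozhukov, Chetverikov and Kato (2013). The Gaussian comparison and anti-concentration arguments follow Chernozhukov, Chetverikov and Kato (2015) and Nazarov (2003). Blocking goes back to Bernstein; see Bardet, Doukhan, Lang and Ragache (2008) for Lindeberg's method under dependence. The martingale decomposition is that of McLeish (1975), and autocovariance bounds uniform in the lag are familiar under physical dependence (Wu and Pourahmadi, 2009). Residue classes are a standard device for $m$-dependent sums (Hoeffding, 1963), although I have not seen them used to shorten a Lindeberg argument for a scan.

Much sharper approximations exist in neighboring settings, including stationary causal processes (Jirak, Peer and Wu, 2026) and self-normalized independent sums (Wu, Guo and Zhou, 2026). I do not pursue sharp rates.

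## 2 The Scan Test and Its Validity

### 2.1 Hypothesis and Procedure

**Part I: The Null Hypothesis.** The data are a triangular array of loss differentials $D_t^{(h)}$, indexed by dates $t\in[n]$ and horizons $h\in[H]$. Write $\mu_t^{(h)}=\mathbb E D_t^{(h)}$ and $d_t^{(h)}=D_t^{(h)}-\mu_t^{(h)}$, and let $d_t=(d_t^{(h)})_{h\in[H]}$. The null is
$$H_0:\quad \mu_t^{(h)}\le 0\quad\text{for all }t,h.$$

**Part II: The Statistic.** Let $\mathcal I$ be a collection of intervals in $[n]$ with minimal length $L$. Put $A=\mathcal I\times[H]$ and $p=|A|$, and fix $\gamma\in[0,1/2]$. For $a=(I,h)\in A$, let $\bar D_a,\bar\mu_a,\bar d_a$ denote averages over $I$ at horizon $h$. Define
$$e_{t,a}=D_t^{(h)}-\bar D_a,\qquad S_a=\sum_{t\in I}D_t^{(h)},\qquad Q_a=\sum_{t\in I}e_{t,a}^2,\qquad T_{\max}=\max_{a\in A}\frac{S_a}{|I|^{1/2-\gamma}Q_a^\gamma}.$$
By convention $0^0=1$, and a ratio with zero denominator is zero.

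**Part III: The Bootstrap.** Given the data, draw $\xi\sim N(0,\Theta)$, where $\Theta_{tt'}=\theta_{t-t'}$ and $\theta_0=1$. Define
$$S_a^*=\sum_{t\in I}\xi_te_{t,a},\qquad Q_a^*=\sum_{t\in I}\xi_t^2e_{t,a}^2-\frac{(S_a^*)^2}{|I|},\qquad T^*_{\max}=\max_{a\in A}\frac{S_a^*}{|I|^{1/2-\gamma}(Q_a^*)^\gamma}.$$
Let $\mathbb P^*$ and $\mathbb E^*$ denote probability and expectation given the data. The test rejects when $T_{\max}$ exceeds
$$c^*_{1-\alpha}=\inf\{x:\mathbb P^*(T^*_{\max}\le x)\ge1-\alpha\}.$$

### 2.2 Size Control in Regimes I and D

Following CGHLL, measure the variation of the mean within intervals by
$$r_n=\max_{a\in A}\frac1{\nu_a}\sum_{t\in I}\big(\mu_t^{(h)}-\bar\mu_a\big)^2,\qquad \nu_a=\sum_{t\in I}\mathbb E\big(d_t^{(h)}\big)^2 .$$

**Theorem 1** (Informal; Theorem 2 is the formal statement). *Suppose the data are sub-Gaussian and nondegenerate, and $p$ grows at most polynomially. Then the limiting rejection probability under $H_0$ is at most $\alpha$ in each of the following cases.*

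- *(Regime I) The data are independent, $\Theta$ is the identity, $L\gg(\log n)^7$, and $r_n\ll(\log n)^{-2}$.*
- *(Regime D) The data are geometrically strongly mixing, $\Theta$ is a kernel matrix with bandwidth $b_n\asymp n^\rho$, $L\ge n^\tau$ for some $\tau>\max\{2/3,2\rho\}$, and $b_nr_n\ll(\log n)^{-2}$.*

### 2.3 Discussion: The Existing Proof

The table shows what replaces each part of the original argument.

| In CGHLL | Here |
|---|---|
| Two imported high-dimensional central limit theorems, and a replication of coordinates for small $p$ | One Lindeberg argument (Proposition 1) |
| A Bernstein inequality for mixing sequences, and separate moment lemmas in each regime | One martingale bound (Lemma 1) |
| An imported theorem on kernel covariance estimators | The triangle inequality over lags (Proposition 2) |
| Two expansions of the feasible bootstrap covariance | One offset vector (Proposition 3) |
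| Imported Gaussian comparison and anti-concentration theorems | Short direct proofs (Lemmas 2 and 3) |

The outside facts that remain are the classical moment inequalities in Appendix A.9. In particular, the proof avoids the covariance transfer bound in CGHLL's Section B.4.5, whose factor $(|I||J|)^{-1/2}$ I was unable to reproduce.

The conditions are also weaker. No bound on the ratio of interval lengths is needed for any $\gamma$. For the implemented bandwidth $b_n\asymp n^{1/5}$, CGHLL's sufficient condition under exponential mixing is $L\gg n^{14/15}(\log n)^{8/3}$. Here $L\ge n^\tau$ suffices for any $\tau>2/3$.

## 3 Conclusion

Validity of the scan test follows from Lindeberg's method and one martingale inequality. Independent and mixing data can be handled together, with only the grouping of dates chosen differently. Like the original, the theorem requires growing intervals, so the use of very short windows still rests on simulation evidence.

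## Appendix A: Econometric Theory

### A.1 Setup

**Notation.** Write $\ell=\log n$ and take $n$ large. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm, $|\cdot|_2$ and $|\cdot|_\infty$ are vector norms, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. Constants $C$ do not depend on $n$ or on any index. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in its indices. A sum of polynomially many negligible terms is negligible.

For $a=(I,h)$, define
$$s_a=|I|^{1/2-\gamma}\nu_a^\gamma,\qquad W_a=\frac1{s_a}\sum_{t\in I}d_t^{(h)},\qquad W_a^*=\frac1{s_a}\sum_{t\in I}\xi_td_t^{(h)}.$$
Let $\Sigma=\operatorname{Cov}(W)$ and $G\sim N(0,\Sigma)$. Given the data, $W^*$ is centered Gaussian. Call its covariance $\widehat\Sigma$.

**Assumption A** (Both regimes). For constants $\kappa\ge1$ and $B_0,\sigma_-,\sigma_+>0$, we have $p\le n^\kappa$, $\|d_t^{(h)}\|_{\psi_2}\le B_0$, and $\sigma_-^2\le\mathbb E(d_t^{(h)})^2\le\sigma_+^2$.

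**Assumption I.** The vectors $d_1,\dots,d_n$ are independent, $\Theta$ is the identity, $L/\ell^7\to\infty$, and $r_n\ell^2\to0$.

**Assumption D.**

1. The strong mixing coefficient between $\sigma(d_1,\dots,d_t)$ and $\sigma(d_{t+k},\dots,d_n)$ is at most $K_1\exp(-K_2k^{\gamma_{\rm mix}})$, for positive constants $K_1,K_2,\gamma_{\rm mix}$.
2. Uniformly in $a$, $\operatorname{Var}(\sum_{t\in I}d_t^{(h)})\asymp\nu_a$.
3. The matrix $\Theta$ is positive semidefinite and $\theta_j=K(j/b_n)$. The kernel $K$ is even, has a bounded derivative, and satisfies $K(0)=1$ and $|K(x)|\le C(1+|x|)^{-\vartheta}$ for some $\vartheta>1$.
4. For constants $\rho>0$ and $\tau>\max\{2/3,2\rho\}$, we have $b_n\asymp n^\rho$ and eventually $L\ge n^\tau$. Also, $b_nr_n\ell^2\to0$.

### A.2 Main theorem and roadmap

**Theorem 2.** *Fix $\gamma\in[0,1/2]$. Suppose Assumption A holds, together with Assumption I or Assumption D. Then, under $H_0$,*
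$$\limsup_{n\to\infty}\mathbb P\big(T_{\max}>c^*_{1-\alpha}\big)\le\alpha\qquad\text{for every }\alpha\in(0,1).$$

*Remark 1.* This contains both formal theorems of CGHLL (their Sections B.3.2 and B.4.2). Their setup has $p\le n^2$, and their Assumptions B.1–B.2 give the rest of Assumption A. Their B.4–B.6 are Assumption I. Their B.7–B.9 and B.11 give Assumption D, apart from the condition involving $\tau$. For that condition, B.9 imposes $\rho<(\vartheta-1)/(3\vartheta-2)<1/3$, and B.10 imposes $\sqrt{n/L}\,\ell^{7/6}n^{-1/9}\to0$. Hence $\tau=7/9$ works.

*Remark 2.* For $\gamma=0$, I use CGHLL's displayed formula, which gives $S_a/\sqrt{|I|}$. They also write $T_a=S_a$ in passing. Under their bounded length ratio, the same proof covers that reading with $s_a=\sqrt L$.

Proposition 1 compares $W$ with $G$, and Proposition 2 compares $W^*$ with $G$. Proposition 3 links the actual statistics to $W$ and $W^*$. Section A.7 combines the three at a single Gaussian quantile.

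### A.3 Preliminary results

Set $b=m=1$ in Regime I. Set $b=b_n$ and $m=\lceil\ell^{3/\gamma_{\rm mix}}\rceil$ in Regime D. In both regimes,
$$b^2m^2\ell^7=o(L),\qquad br_n\ell^2\to0,\qquad s_a^2\asymp\nu_a\asymp|I|,\qquad\Sigma_{aa}\asymp1,\tag{A.1}$$
and
$$\|\Theta\|_{\rm op}\le\sum_{|j|<n}|\theta_j|\le Cb,\qquad\sum_{|j|<m}|\theta_j-1|=o(\ell^{-2}).\tag{A.2}$$
The last sum is zero in Regime I and $O(m^2/b)$ in Regime D.

Let $\mathcal F_t=\sigma(d_1,\dots,d_t)$, which is trivial for $t\le0$. The mixing coefficient at lag $m$ is zero in Regime I and at most $K_1e^{-K_2\ell^3}$ in Regime D. By fact (F2) of Section A.9, there is a negligible $\omega_n$ such that every function $Z$ of $(d_t,\dots,d_n)$ satisfies
$$\|\mathbb E(Z\mid\mathcal F_{t-m})-\mathbb EZ\|_q\le\omega_n\|Z\|_{2q},\qquad1\le q\le2\ell.\tag{A.3}$$
In particular, $\mathbb E\,d_t^{(h)}d_{t'}^{(h')}$ is negligible when $|t-t'|\ge m$.

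Maxima are handled by one observation. If $i$ ranges over polynomially many indices, then
$$\big\|\max_i|X_i|\big\|_\ell\le\Big(\sum_i\mathbb E|X_i|^\ell\Big)^{1/\ell}\le C\max_i\|X_i\|_\ell,\tag{A.4}$$
because $n^{1/\ell}=e$. The same holds conditionally on the data.

The first lemma bounds weighted sums and weighted autocovariances, uniformly in the lag.

**Lemma 1.** *For $2\le q\le\ell$, deterministic weights $w$, horizons $h,h'$, and any lag $j\ge0$,*
$$\Big\|\sum_tw_td_t^{(h)}\Big\|_q\le Cmq|w|_2,\qquad\Big\|\sum_{t>j}w_t\big(d_t^{(h)}d_{t-j}^{(h')}-\mathbb E\,d_t^{(h)}d_{t-j}^{(h')}\big)\Big\|_q\le Cmq^{3/2}|w|_2.$$

*Proof.* Write either sum as $\sum_tw_tZ_t$. Each $Z_t$ is centered and $\mathcal F_t$-measurable. By (F3), $\|Z_t\|_q\le C\sqrt q$ in the first case and $\|Z_t\|_q\le Cq$ in the second.

The norm $\|\mathbb E(Z_t\mid\mathcal F_{t-2m})\|_q$ is negligible. For the first sum, and for $j\le m$, this is (A.3), since $Z_t$ depends only on dates from $t-m$ onward. For $j>m$,
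$$\mathbb E\big(d_t^{(h)}d_{t-j}^{(h')}\mid\mathcal F_{t-m}\big)=d_{t-j}^{(h')}\,\mathbb E\big(d_t^{(h)}\mid\mathcal F_{t-m}\big).$$
This is negligible in $L^q$ by Hölder's inequality and (A.3). So are its mean and its conditional expectation given $\mathcal F_{t-2m}$.

Now write
$$Z_t=\sum_{k=0}^{2m-1}\big\{\mathbb E(Z_t\mid\mathcal F_{t-k})-\mathbb E(Z_t\mid\mathcal F_{t-k-1})\big\}+\mathbb E(Z_t\mid\mathcal F_{t-2m}).$$
For each $k$, the terms in braces are martingale differences in $t$, with norm at most $2\|Z_t\|_q$. By (F1), the $2m$ weighted martingales contribute at most $4m\sqrt q\,|w|_2\max_t\|Z_t\|_q$. The remainders contribute a negligible multiple of $|w|_2$. ∎

The second lemma concerns a smooth indicator. Fix $\eta\in(0,1)$ and put $\epsilon=\eta/\sqrt\ell$ and $\beta=\kappa\ell/\epsilon$. Fix a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x\in\mathbb R^A$ and $y\in\mathbb R$, define
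$$F(x)=\frac1\beta\log\sum_ae^{\beta x_a},\qquad\pi_a(x)=\frac{e^{\beta x_a}}{\sum_{a'}e^{\beta x_{a'}}},\qquad f_y(x)=g\Big(\frac{F(x)-y}\epsilon\Big).$$
Since $\max_ax_a\le F(x)\le\max_ax_a+\epsilon$,
$$\mathbf 1\{\max_ax_a\le y\}\le f_y(x)\le\mathbf 1\{\max_ax_a\le y+2\epsilon\}.\tag{A.5}$$
Constants in Lemma 2 and Proposition 1 may depend on $\eta$, but not on $y$.

**Lemma 2.** *Let $f=f_y$.*

*(a) $|f(x+v)-f(x)|\le C\sqrt\ell\,|v|_\infty$.*

*(b) For centered Gaussian vectors $Y,Y'$, $\;|\mathbb Ef(Y)-\mathbb Ef(Y')|\le C\ell^2\|\operatorname{Cov}Y-\operatorname{Cov}Y'\|_{\max}$.*

*(c) With $R_a(v)=|v_a|^3e^{2\beta|v|_\infty}$,*
$$\big|f(x+v)-f(x)-\nabla f(x)^\top v-\tfrac12v^\top\nabla^2f(x)v\big|\le C\ell^{7/2}\sum_a\pi_a(x)R_a(v).$$

*Proof.* We have $\partial_aF=\pi_a$ and $\partial_{aa'}F=\beta(\pi_a\mathbf 1\{a=a'\}-\pi_a\pi_{a'})$. Since $\beta\ge1/\epsilon$,
$$\sum_a|\partial_af|\le C/\epsilon\le C\sqrt\ell,\qquad\sum_{a,a'}|\partial_{aa'}f|\le C\beta/\epsilon\le C\ell^2.$$
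The first bound gives (a).

For (b), take $Y,Y'$ independent and let $Y(z)=\sqrt z\,Y+\sqrt{1-z}\,Y'$. Gaussian integration by parts gives
$$\frac d{dz}\mathbb Ef(Y(z))=\frac12\sum_{a,a'}(\operatorname{Cov}Y-\operatorname{Cov}Y')_{aa'}\,\mathbb E\,\partial_{aa'}f(Y(z)).$$
Integrate over $(0,1)$ and use the second bound.

For (c), the first three derivatives of $z\mapsto F(x+zv)$ are $c_1$, $\beta c_2$ and $\beta^2c_3$. Here $c_1,c_2,c_3$ are the mean, variance and third central moment of $(v_a)$ under the weights $\pi_a(x+zv)$. Each of $|c_1|^3$, $|c_1c_2|$ and $|c_3|$ is at most $8\sum_a\pi_a(x+zv)|v_a|^3$. The chain rule therefore gives
$$\Big|\frac{d^3}{dz^3}f(x+zv)\Big|\le\frac{C\beta^2}\epsilon\sum_a\pi_a(x+zv)|v_a|^3.$$
Finally, $\beta^2/\epsilon\le C\ell^{7/2}$, and $\pi_a(x+zv)\le\pi_a(x)e^{2\beta|v|_\infty}$ for $z\in[0,1]$. Taylor's theorem gives (c). ∎

The third lemma bounds the cost of moving a threshold.

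**Lemma 3.** *Let $\sigma_a^2=\Sigma_{aa}$ and $\sigma=\min_a\sigma_a$. For $y\in\mathbb R$ and $z>0$,*
$$\mathbb P\big(y<\max_aG_a\le y+z\big)\le\frac z\sigma\Big(1+\frac{|y|+z}\sigma\Big).$$

*Proof.* Put $X_a=(G_a-y)/\sigma_a$. The event implies $0<\max_aX_a\le z/\sigma$. Order $A$, and let $E_a$ be the event that $a$ is the first maximizer of $X$.

Each $X_{a'}$ is a multiple of $X_a$, with coefficient at most one, plus a residual. The residuals are jointly independent of $X_a$. Raising $X_a$ with the residuals fixed cannot decrease any $X_a-X_{a'}$. Thus $\mathbb P(E_a\mid X_a=x)$ is nondecreasing in $x$, and
$$\mathbb P(E_a\mid X_a=x)\,\mathbb P(X_a>x)\le\mathbb P(E_a).$$
By (F5), the density of $X_a$ at $x$ is at most $(1+|x|+|y|/\sigma)\,\mathbb P(X_a>x)$. Integrating over $(0,z/\sigma]$ gives
$$\mathbb P(E_a,\ 0<X_a\le z/\sigma)\le\frac z\sigma\Big(1+\frac{|y|+z}\sigma\Big)\mathbb P(E_a).$$
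Sum over $a$. ∎

### A.4 Proof of the Gaussian approximation

**Proposition 1.** *For fixed $\eta$, $\;\sup_y|\mathbb Ef_y(W)-\mathbb Ef_y(G)|\to0$.*

*Proof.* Write $f=f_y$.

*Step 1: grouping the dates.* We choose disjoint sets $B_1,\dots,B_M\subset[n]$, with $M\le n$, and a number $v_n$ such that the vectors $V_j$ with coordinates $V_{j,a}=s_a^{-1}\sum_{t\in I\cap B_j}d_t^{(h)}$ satisfy
$$\|V_{j,a}\|_{\psi_2}\le Cv_n,\qquad v_n\ell^2\to0,\qquad Mv_n^3\ell^{7/2}\to0.\tag{A.6}$$

In Regime I, take $M=L$ and $B_j=\{t\in[n]:t\equiv j\pmod L\}$. Then $|I\cap B_j|\le2|I|/L$, so (F3) allows $v_n=L^{-1/2}$. Both limits follow from $L/\ell^7\to\infty$.

In Regime D, take $N=m^3\lceil\ell\rceil^5$, $M=\lceil n/N\rceil$, and $B_j=\{t\in[n]:(j-1)N+m<t\le jN\}$. The triangle inequality allows $v_n=NL^{-1/2}$. Both limits hold because $N$ is polylogarithmic and $\tau>2/3$.

*Step 2: replacing the groups.* Let $Y_j\sim N(0,\operatorname{Cov}V_j)$ be independent of each other and of the data. Then also $\|Y_{j,a}\|_{\psi_2}\le Cv_n$. Let $X$ be $V_j$ or $Y_j$. By (F3),
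$$\|e^{2\beta|X_a|}\|_\ell\le2\exp(C\beta^2\ell v_n^2)\le C,$$
since $\beta^2\ell\le C\ell^4$. Hölder's inequality and (A.4) now give
$$\|R_a(X)\|_2\le\|X_a\|_{12}^3\,\|e^{2\beta|X|_\infty}\|_4\le Cv_n^3.\tag{A.7}$$

With $U_j=\sum_{i<j}V_i+\sum_{i>j}Y_i$, telescoping gives
$$\mathbb Ef\Big(\sum_jV_j\Big)-\mathbb Ef\Big(\sum_jY_j\Big)=\sum_j\mathbb E\big[f(U_j+V_j)-f(U_j+Y_j)\big].$$
Expand both terms around $U_j$ using Lemma 2(c). The terms $f(U_j)$ cancel. Every other term, including each term of the remainder bound, has the form $\varphi(U_j)\chi(X)$. Here $\varphi$ is one of $\partial_af$, $\partial_{aa'}f$, $\pi_a$, and $\chi(X)$ is correspondingly $X_a$, $X_aX_{a'}$, $R_a(X)$. In all cases $|\varphi|\le C\ell^2$ and $\|\chi(X)\|_2\le C$.

The expectation of each such product factorizes up to a negligible error. The factorization is exact for $X=Y_j$, and for $X=V_j$ in Regime I. For $X=V_j$ in Regime D, first integrate out the $Y_i$. This turns $\varphi(U_j)$ into an $\mathcal F_{(j-1)N}$-measurable variable bounded by $C\ell^2$. Since $V_j$ depends only on dates after $(j-1)N+m$, (A.3) with $q=1$ applies.

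The vectors $V_j$ and $Y_j$ have the same first two moments, so the factorized first- and second-order terms cancel. Because $\sum_a\pi_a=1$, (A.7) bounds each factorized remainder by $C\ell^{7/2}v_n^3$. Hence, by (A.6),
$$\Big|\mathbb Ef\Big(\sum_jV_j\Big)-\mathbb Ef\Big(\sum_jY_j\Big)\Big|\le CMv_n^3\ell^{7/2}+o(1)\to0.\tag{A.8}$$
In Regime I, $\sum_jV_j=W$ and $\sum_jY_j\sim N(0,\Sigma)$, which finishes the proof.

*Step 3: restoring the omitted dates in Regime D.* Let $W'=W-\sum_jV_j$. The omitted dates form $m$ residue classes modulo $N$, and $N\le L$. So an interval $I$ contains at most $2m|I|/N$ of them. Lemma 1 gives
$$\|W'_a\|_q\le Cmq\sqrt{m/N}\le Cq\ell^{-5/2}.$$

Taking $q=\ell$, Lemma 2(a) and (A.4) give $\mathbb E|f(W)-f(\sum_jV_j)|\le C/\ell$.

Taking $q=2$, the Cauchy–Schwarz inequality and $\Sigma_{aa}\le C$ give $\|\operatorname{Cov}(\sum_jV_j)-\Sigma\|_{\max}\le C\ell^{-5/2}$. Covariances between different blocks are negligible, so $\operatorname{Cov}(\sum_jY_j)$ satisfies the same bound. Lemma 2(b) yields $|\mathbb Ef(\sum_jY_j)-\mathbb Ef(G)|\le C\ell^{-1/2}$. Combine these two estimates with (A.8). ∎

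### A.5 Proof of covariance consistency

**Proposition 2.** $\|\widehat\Sigma-\Sigma\|_{\max}=o_p(\ell^{-2})$.

*Proof.* For $a=(I,h)$, $a'=(I',h')$ and $|j|<n$, put
$$\widehat\Gamma_j(a,a')=\frac1{s_as_{a'}}\sum_{t\in I:\ t-j\in I'}d_t^{(h)}d_{t-j}^{(h')},\qquad\Gamma_j=\mathbb E\widehat\Gamma_j.$$
Then $\widehat\Sigma=\sum_j\theta_j\widehat\Gamma_j$ and $\Sigma=\sum_j\Gamma_j$, so
$$\widehat\Sigma-\Sigma=\sum_j\theta_j(\widehat\Gamma_j-\Gamma_j)+\sum_j(\theta_j-1)\Gamma_j.\tag{A.9}$$

Each $\widehat\Gamma_j(a,a')$ has at most $\min\{|I|,|I'|\}$ terms. Thus $\|\Gamma_j\|_{\max}\le C$, and the weights have Euclidean norm at most $C/\sqrt L$. Apply Lemma 1 and (A.4), exchanging $a$ and $a'$ when $j<0$, to obtain
$$\max_j\|\widehat\Gamma_j-\Gamma_j\|_{\max}=O_p\big(m\ell^{3/2}/\sqrt L\big).\tag{A.10}$$

By (A.1) and (A.2), the first sum in (A.9) is $O_p(bm\ell^{3/2}/\sqrt L)=o_p(\ell^{-2})$. In the second sum, lags $|j|<m$ contribute $o(\ell^{-2})$ by (A.2). The other lags are negligible by (A.3). ∎

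### A.6 Removing the centering and the denominators

From here on, stochastic orders refer to the joint law of the data and the multipliers.

**Proposition 3.** *We have*
$$\max_a\Big|\frac{S_a^*}{s_a}-W_a^*\Big|=o_p(\ell^{-1/2}),\qquad\max_a\Big|\frac{Q_a}{\nu_a}-1\Big|+\max_a\Big|\frac{Q_a^*}{\nu_a}-1\Big|=o_p(\ell^{-1}).$$

*Proof.* Write $e_{t,a}=d_t^{(h)}+u_{t,a}$, with offset $u_{t,a}=\mu_t^{(h)}-\bar\mu_a-\bar d_a$. By Lemma 1 and (A.4),
$$\Delta:=\max_a\frac1{|I|}\sum_{t\in I}u_{t,a}^2\le\sigma_+^2r_n+\max_a\bar d_a^{\,2}=O_p\big(r_n+m^2\ell^2/L\big).$$
Thus $b\ell^2\Delta=o_p(1)$ by (A.1). All bounds below are uniform in $a$.

*Step 1: the bootstrap numerator.* Given the data, $S_a^*/s_a-W_a^*=s_a^{-1}\sum_{t\in I}\xi_tu_{t,a}$ is centered Gaussian. Its variance is at most $Cb\Delta$ by (A.2). By (A.4), its largest absolute value is $O_p(\sqrt{b\ell\Delta})=o_p(\ell^{-1/2})$.

*Step 2: the observed denominator.* Lemma 1 with $j=0$ and (A.4) give
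$$\frac1{\nu_a}\sum_{t\in I}(d_t^{(h)})^2=1+O_p\big(m\ell^{3/2}/\sqrt L\big)=1+o_p(\ell^{-1}).$$
By the Euclidean triangle inequality, $\sqrt{Q_a/\nu_a}$ differs from the square root of the left side by at most $C\sqrt\Delta=o_p(\ell^{-1})$. Hence $Q_a/\nu_a=1+o_p(\ell^{-1})$.

*Step 3: the bootstrap denominator.* Put $w_t=e_{t,a}^2\mathbf 1\{t\in I\}$. Then
$$\frac{Q_a^*-Q_a}{|I|}=\frac1{|I|}\sum_tw_t(\xi_t^2-1)-\frac{(S_a^*)^2}{|I|^2}.$$
Given the data, $S_a^*$ is centered Gaussian with variance at most $CbQ_a$. By (A.4) and Step 2, the last term is $O_p(b\ell/L)=o_p(\ell^{-1})$.

For the first term, $w_t\le2(d_t^{(h)})^2+2u_{t,a}^2$ on $I$, so
$$|w|_2\le2\sqrt{|I|}\,\max_{t,h}(d_t^{(h)})^2+2|I|\Delta.$$
The maximum here is $O_p(\ell)$ by (A.4). Apply (F4), (A.2) and (A.4) conditionally on the data. The first term is then
$$O_p\big(b\ell^2/\sqrt L+b\ell\Delta\big)=o_p(\ell^{-1}).$$
Since $\nu_a\asymp|I|$, Step 2 completes the proof. ∎

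### A.7 Completing the proof of Theorem 2

Fix $\delta\in(0,1-\alpha)$. The variable $\max_aG_a$ has no atoms, so there is $y=y_n$ with
$$\mathbb P(\max_aG_a\le y)=1-\alpha-\delta.$$
By (A.4), $\mathbb E|G|_\infty\le C\sqrt\ell$, so Markov's inequality gives $|y|=O(\sqrt\ell)$. Lemma 3 then yields
$$\mathbb P\big(y-3\epsilon<\max_aG_a\le y+3\epsilon\big)\le C_0\eta,$$
where $C_0$ depends on neither $n$ nor $\eta\in(0,1)$. Fix $\eta$ with $C_0\eta\le\delta/2$.

Let $\mathcal E$ be the event that, for every $a$, both $Q_a$ and $Q_a^*$ are positive and
$$|y|\,\big|(Q_a/\nu_a)^\gamma-1\big|\le\epsilon,\qquad|y|\,\big|(Q_a^*/\nu_a)^\gamma-1\big|+\big|S_a^*/s_a-W_a^*\big|\le\epsilon.$$
Proposition 3 gives $\mathbb P(\mathcal E^c)\to0$, and hence $\mathbb P^*(\mathcal E^c)=o_p(1)$.

*The observed statistic.* Under $H_0$ we have $S_a/s_a\le W_a$. On $\mathcal E$, the inequality $T_{\max}>y$ therefore implies $W_a>y(Q_a/\nu_a)^\gamma\ge y-\epsilon$ for some $a$. By (A.5) and Proposition 1,
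$$\begin{aligned}\mathbb P(T_{\max}>y)&\le1-\mathbb Ef_{y-3\epsilon}(W)+o(1)\\&\le\mathbb P(\max_aG_a>y-3\epsilon)+o(1)\le\alpha+\tfrac32\delta+o(1).\end{aligned}$$

*The critical value.* On $\mathcal E$, the inequality $T^*_{\max}\le y$ implies $\max_aW_a^*\le y+\epsilon$. By (A.5), Lemma 2(b) and Proposition 2,
$$\begin{aligned}\mathbb P^*(T^*_{\max}\le y)&\le\mathbb E^*f_{y+\epsilon}(W^*)+o_p(1)\\&\le\mathbb P(\max_aG_a\le y+3\epsilon)+o_p(1)\le1-\alpha-\tfrac12\delta+o_p(1).\end{aligned}$$
Thus $c^*_{1-\alpha}\ge y$ with probability tending to one.

Together these give $\limsup_n\mathbb P(T_{\max}>c^*_{1-\alpha})\le\alpha+\tfrac32\delta$. Let $\delta\downarrow0$. ∎

### A.8 Extension to data-dependent bandwidths

**Corollary 1.** *Suppose Assumptions A and D hold. Let $\hat b>0$ be a function of the data with $\hat b/b_n+b_n/\hat b=O_p(1)$, and suppose $\theta_j=K(j/\hat b)$ defines a positive semidefinite matrix. Then Theorem 2 holds for the bootstrap with bandwidth $\hat b$.*

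*Proof.* The bounds in (A.2) become $O_p(b)$ and $o_p(\ell^{-2})$. Proposition 1 and (A.10) do not involve $\Theta$. Every remaining use of $\Theta$ is pathwise or conditional on the data, so the proof is unchanged. ∎

The quadratic spectral kernel of Andrews (1991) is positive semidefinite at every bandwidth. For the plug-in rule $\hat b=1.3221(\hat an)^{1/5}$ used by CGHLL, it therefore suffices that $\hat a+1/\hat a=O_p(1)$. Their corresponding corollary requires $\hat a$ to converge at a polynomial rate.

### A.9 Miscellany

These are the standard inequalities used above. Recall that $\|X\|_{\psi_2}=\inf\{z>0:\mathbb Ee^{X^2/z^2}\le2\}$.

**(F1)** (Burkholder's inequality in the form of Rio, 2009, Theorem 2.1.) For martingale differences $X_t$ and $q\ge2$,
$$\Big\|\sum_tX_t\Big\|_q^2\le(q-1)\sum_t\|X_t\|_q^2.$$

**(F2)** (McLeish, 1975, Lemma 2.1.) Let $\mathcal A,\mathcal B$ be $\sigma$-fields with strong mixing coefficient $\alpha_0=\sup_{E\in\mathcal A,\,E'\in\mathcal B}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$. If $Z$ is $\mathcal B$-measurable and $q\ge1$, then
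$$\|\mathbb E(Z\mid\mathcal A)-\mathbb EZ\|_q\le6\,\alpha_0^{1/(2q)}\|Z\|_{2q}.$$

**(F3)** (Vershynin, 2018, Sections 2.5–2.6.) For $q\ge1$ and $z\ge0$,
$$\|X\|_q\le C\sqrt q\,\|X\|_{\psi_2},\qquad\mathbb Ee^{z|X|}\le2\exp\big(z^2\|X\|_{\psi_2}^2/4\big).$$
Independent centered variables satisfy $\|\sum_iX_i\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$. A centered Gaussian variable satisfies $\|X\|_{\psi_2}\le C\|X\|_2$.

**(F4)** If $\xi\sim N(0,\Theta)$ has unit variances, $w$ is deterministic and $q\ge1$, then
$$\Big\|\sum_tw_t(\xi_t^2-1)\Big\|_q\le Cq\,\|\Theta\|_{\rm op}|w|_2.$$
To see this, diagonalize $\Theta^{1/2}\operatorname{diag}(w)\Theta^{1/2}$. The sum has the law of $\sum_i\lambda_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$ and $|\lambda|_2\le\|\Theta\|_{\rm op}|w|_2$. Since $\mathbb Ee^{z(\zeta_i^2-1)}\le e^{2z^2}$ for $|z|\le1/4$, the absolute value of the sum divided by $4|\lambda|_2$ has exponential moment at most $2e^{1/8}$.

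**(F5)** (Mills' ratio.) The standard normal density and distribution function satisfy $\phi(x)\le(1+|x|)(1-\Phi(x))$ for all real $x$.
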